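\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sym}{\mathbf{S}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\AL}{\mathscr{L}}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\ou}{\bar u}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hY}{\widehat Y}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}

\begin{document}
\begin{center}
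{\Large\bf Augmented Lagrangian Methods Can Converge Sublinearly\\[.5ex] without Semi-Stability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Hang and Sarabi proved local Q-linear convergence of the augmented Lagrangian method (ALM) for composite problems under a second-order sufficient condition, calmness of the multiplier mapping, and regularity assumptions on the outer function that include semi-stability of its second subderivative. We show that the first two assumptions do not suffice. The indicator function of the doubly nonnegative cone of order $n$ has semi-stable second subderivatives everywhere if and only if $n\le3$. For $n=4$ we construct a problem with two variables, a quadratic objective and a strictly feasible affine constraint that satisfies the first two assumptions. For every sufficiently large constant penalty parameter, there are starting multipliers arbitrarily close to the reference one from which the exact local ALM has primal and dual errors of order exactly $1/k$. With $\mathcal C^2$ objectives, every primal exponent in $(1/2,1)$ occurs, and the multipliers can converge arbitrarily slowly. These lower bounds are sharp, since second-order sufficiency alone makes the primal errors of this method square summable and its multipliers convergent.\\[1ex]
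{\bf Keywords.} augmented Lagrangian, semi-stability, second-order sufficient condition, doubly nonnegative cone, sublinear convergence.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 90C31, 90C22, 65K05, 49J52\par}

\section{Introduction}
The augmented Lagrangian method (ALM) of Hestenes \cite{he} and Powell \cite{po} is valued because it can converge linearly while its penalty parameter stays fixed. For nonlinear programs, Fern\'andez and Solodov \cite{fs} showed that this requires only the second-order sufficient condition (SOSC) at one primal-dual solution, a nearby starting point, and a large enough penalty. Hang and Sarabi \cite{hs21,hs} carried this theory over to the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\ph(x)+g(\Phi(x))\quad\mbox{subject to}\;\;x\in\Theta.
\end{equation}
Here $\ph:\mathbf X\to\R$ and $\Phi:\mathbf X\to\mathbf Y$ are $\mathcal C^2$ mappings on Euclidean spaces, $g$ is proper, lsc and convex, and $\Theta$ is a convex polyhedron. The augmented Lagrangian of \eqref{comp} is
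\begin{equation}\label{aug}
\AL(x,y,\rho)=\ph(x)+\min_{u\in\mathbf Y}\big\{g(u)+\la y,\Phi(x)-u\ra+\tfrac\rho2\|\Phi(x)-u\|^2\big\}.
\end{equation}
In this paper, ALM means the exact method with subproblems restricted to a small ball around a solution $\ox$, as in \cite[Propositions~5.3 and~5.4]{hs}:
\begin{equation}\label{alm}
x^{k+1}\in\operatorname*{arg\,min}_{x\in\Theta\cap\B_\gamma(\ox)}\AL(x,y^k,\rho_k),\qquad
y^{k+1}=y^k+\rho_k\big(\Phi(x^{k+1})-u^{k+1}\big),
\end{equation}
where $u^{k+1}$ attains the minimum in \eqref{aug} for $(x^{k+1},y^k,\rho_k)$.

The linear convergence theorem \cite[Theorem~5.6]{hs}, stated for affine $\Theta$, allows nonunique multipliers and has two kinds of assumptions. The SOSC and the calmness of a multiplier mapping concern the problem at hand. The other assumptions concern $g$ alone, and they include a new property called semi-stability of second subderivatives. It was verified in \cite{hs} for piecewise linear-quadratic functions and for $\mathcal C^2$-decomposable functions that satisfy a qualification condition such as nondegeneracy. No function violating it was given there. This leaves two questions. Can semi-stability fail for a function that is used in practice? If it does, can the method actually be slow while the SOSC and calmness hold?

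Other local analyses do not decide these questions. They have a unique multiplier \cite{dm,ks}, concern the semidefinite cone \cite{wd}, where semi-stability holds, or assume strong variational sufficiency \cite{r23}. The closest negative example that we know, due to Cui, Sun and Toh \cite[Example~2]{cst}, is a convex conic program whose Karush--Kuhn--Tucker (KKT) solution mapping is not calm.

We answer both questions affirmatively with the cone $\Dn$ of doubly nonnegative $n\times n$ matrices, that is, positive semidefinite matrices with nonnegative entries. Its degeneracy is a known numerical difficulty; see \cite{clst}. We prove that its indicator function has semi-stable second subderivatives everywhere exactly when $n\le3$. Our main example is
\begin{equation}\label{qp}
\mbox{minimize}\;\;4x_2-x_1^2\quad\mbox{subject to}\quad
\frac12\begin{bmatrix}
1+x_2&1-x_2&x_1+3x_2&x_1+3x_2\\
1-x_2&1+x_2&x_1+3x_2&x_1+3x_2\\
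x_1+3x_2&x_1+3x_2&3x_2&x_2\\
x_1+3x_2&x_1+3x_2&x_2&3x_2
\end{bmatrix}\in\mathcal D_4.
\end{equation}
This problem is strictly feasible, and at $\ox=0$ it has a multiplier $\oy$ for which the SOSC and calmness hold. Nevertheless, for \emph{every} sufficiently large constant penalty there are starting multipliers arbitrarily close to $\oy$ from which both the primal and the dual errors of \eqref{alm} have order exactly $1/k$.

We also determine how slow the method can be. For any convex $g$, the SOSC alone implies that $\sum_k\|x^k-\ox\|^2<\infty$ and that $\{y^k\}$ converges, provided that the penalties are large and $y^0$ is near $\oy$. By changing the objective of \eqref{qp} by a term $o(x_1^2)$, we show that no rate can be attached to either statement, even under calmness. Our lower bounds concern constant penalties and specially chosen starting multipliers. We make no claim about generic starting points or increasing penalties.

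The paper is organized as follows. Section~\ref{pre} fixes the notation and states the general convergence estimate against which the examples are measured. Section~\ref{semi} decides when $\Dn$ has the semi-stability property. Section~\ref{model} introduces the model problems and checks the SOSC and calmness. Section~\ref{slow} computes the rate of the ALM on these problems. The general estimate is proved in Section~\ref{app}.

\section{Preliminaries}\label{pre}
\subsection{Notation}
We follow \cite{hs,rw}. The closed ball with center $x$ and radius $r$ is $\B_r(x)$. For a convex set $C$, the symbols $\delta_C$, $T_C$, $N_C$ and $P_C$ denote its indicator function, tangent cone, normal cone and projection. The space $\Sym^n$ of symmetric matrices carries the trace inner product. We write $X\succeq0$ for positive semidefiniteness, $X\ge0$ for entrywise nonnegativity, and $X^\dagger$ for the pseudoinverse. The relation $\asymp$ means that the ratio of two quantities stays between two positive constants.

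For $y\in\partial g(u)$ and $t>0$, put $\Delta_t^2g(u,y)(w)=2t^{-2}\big(g(u+tw)-g(u)-t\la y,w\ra\big)$. The second subderivative and its semi-strict version from \cite[Definition~4.1]{hs} are
\[
\dd^2g(u,y)(w)=\liminf_{t\searrow0,\ w'\to w}\Delta_t^2g(u,y)(w'),\qquad
\widehat\dd^2g(u,y)(w)=\liminf_{\substack{t\searrow0,\ w'\to w\\ y'\to y,\ y'\in\partial g(u)}}\Delta_t^2g(u,y')(w').
\]
Clearly $0\le\widehat\dd^2g\le\dd^2g$. The second subderivative is \emph{semi-stable} at $u$ for $y$ if these two functions agree on the critical cone $K_g(u,y)=\{w\mid\dd g(u)(w)=\la y,w\ra\}$, where $\dd g(u)$ is the subderivative. For $g=\delta_C$, this cone is $T_C(u)\cap y^\perp$.

\subsection{A General Estimate for ALM}
Let $L(x,y)=\ph(x)+\la y,\Phi(x)\ra$ and $\ou=\Phi(\ox)$. The multipliers of \eqref{comp} at $\ox$ form the closed convex set
\[
M=\big\{y\in\partial g(\ou)\mid-\nabla_xL(\ox,y)\in N_\Theta(\ox)\big\}.
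\]
The SOSC at $(\ox,\oy)$, where $\oy\in M$, requires that
\begin{equation}\label{sosc}
\la\nabla^2_{xx}L(\ox,\oy)w,w\ra+\dd^2g(\ou,\oy)(\nabla\Phi(\ox)w)>0
\end{equation}
for every nonzero critical direction $w$. A direction is critical if $w\in T_\Theta(\ox)\cap\nabla_xL(\ox,\oy)^\perp$ and $\nabla\Phi(\ox)w\in K_g(\ou,\oy)$. As in \cite[Section~3]{hs}, the multiplier mapping is \emph{calm} for $\oy$ if there is $\ell>0$ such that
\begin{equation}\label{calm}
\dist(y,M)\le\ell\Big(\dist\big(-\nabla_xL(\ox,y),N_\Theta(\ox)\big)+\dist\big(\ou,(\partial g)^{-1}(y)\big)\Big)\quad\mbox{for all $y$ near $\oy$}.
\end{equation}

\begin{Theorem}\label{upper}
Let $\oy\in M$ satisfy the SOSC. Then there is $\bar\gamma>0$ such that each $\gamma\in(0,\bar\gamma]$ admits positive constants $\bar\rho,\ve,c,C$ for which every sequence \eqref{alm} with $\|y^0-\oy\|\le\ve$ and $\rho_k\ge\bar\rho$ has the following properties.
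\begin{enumerate}
\item For all $k$ we have $\|x^{k+1}-\ox\|<\gamma$ and
\[
\|y^{k+1}-\oy\|^2+c\big(\rho_k\|x^{k+1}-\ox\|^2+\|y^{k+1}-y^k\|^2\big)\le\|y^k-\oy\|^2.
\]
\item The series $\sum_k\|x^k-\ox\|^2$ converges, and $y^k\to\widehat y$ for some $\widehat y\in M$.
\item If, in addition, \eqref{calm} holds and the second subderivative of $g$ is semi-stable at $\ou$ for $\oy$, then $\|x^{k+1}-\ox\|+\|y^{k+1}-\widehat y\|\le C\rho_k^{-1/2}\|y^k-\widehat y\|$ for all $k$.
\end{enumerate}
\end{Theorem}

This theorem plays a supporting role, and its proof is deferred to Section~\ref{app}. Part (a) localizes the iterates in our construction. Parts (b) and (c) show that the construction cannot be improved.

\section{Semi-Stability for Doubly Nonnegative Cones}\label{semi}
Some positive definite matrices have only positive entries. Hence the sum rule for normal cones gives, for $X\in\Dn$,
\begin{equation}\label{normal}
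-Y\in N_{\Dn}(X)\iff\la Y,X\ra=0\;\mbox{ and }\;Y=S+N\;\mbox{ with }\;S\succeq0,\ N\ge0.
\end{equation}
Every such decomposition satisfies $SX=0$ and $N_{ij}X_{ij}=0$ for all $i,j$. The quotient $\Delta_t^2\delta_{\Dn}(X,-Y)(W)$ equals $2t^{-2}\la Y,X+tW\ra$ if $X+tW\in\Dn$, and it is infinite otherwise.

We first introduce coordinates for $n\ge4$. Let $J_\pm=\frac12\left[\begin{smallmatrix}1&\pm1\\ \pm1&1\end{smallmatrix}\right]$. Given $s,z\in\R$ and $v=(p,R)\in\R\times\Sym^2$, we write $(s,z,v)$ for the $n\times n$ matrix whose leading $4\times4$ block is
\[
\begin{bmatrix}s&z\\ z&p\end{bmatrix}\otimes J_++R\otimes J_-
\]
and whose other entries vanish. These matrices form a subspace $V$, on which the inner product is $ss'+2zz'+\la v,v'\ra$. The projection $P_V$ erases the entries outside the leading block and then averages over the permutation $(1\,2)(3\,4)$ of the indices. Thus $P_V(\Dn)\subset\Dn$. It follows that $P_{\Dn}(V)\subset V$, and that an element of $V$ which is nonnegative on $\Dn\cap V$ is nonnegative on $\Dn$.

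Put $\mathcal T=\{(p,R)\mid R\succeq0,\ R_{22}\le p\}$. Every $(s,z,v)\in\Dn$ has $v\in\mathcal T$, and for $s>0$ we have
\begin{equation}\label{cone}
(s,z,v)\in\Dn\iff v\in\mathcal T,\quad p\ge z^2/s,\quad|R_{12}|\le z,\quad R_{11}\le s.
\end{equation}
Let $\mathcal O$ be the open set of all $Z=(m,B)\in\R\times\Sym^2$ with $B_{11}>0$ and $0<B_{12}^2/B_{11}-B_{22}<m$. On $\mathcal O$ we define the positive function
\[
q(Z)=m+B_{22}-B_{12}^2/B_{11}.
\]
Its gradient is $\nabla q(Z)=(1,bb^\top)\in\mathcal T$, where $b=(-B_{12}/B_{11},1)^\top$.

\begin{Lemma}\label{qlem}
If $Z\in\mathcal O$ and $v=(p,R)\in\mathcal T$, then $\la Z,v\ra\ge q(Z)p$, with equality exactly when $v=p\nabla q(Z)$. Moreover, there is $c_0>0$ such that $\la Z',v\ra\ge c_0\|v\|$ for all $v\in\mathcal T$ and all $Z'$ near $Z$.
\end{Lemma}
\begin{proof}
With $\mu=m-q(Z)>0$, we have
\[
\la Z,v\ra-q(Z)p=\mu(p-R_{22})+\la B+\operatorname{diag}(0,\mu),R\ra.
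\]
The matrix $B+\operatorname{diag}(0,\mu)$ is positive semidefinite and its kernel is spanned by $b$. This proves the first claim. In particular, $\la Z,v\ra>0$ on $\mathcal T\setminus\{0\}$, and the second claim follows by compactness.
\end{proof}

Let $f_1=(1,1,0,\dots,0)^\top/\sqrt2$ and $f_2=(0,0,1,1,0,\dots,0)^\top/\sqrt2$. We shall use the matrices
\[
\bar X=f_1f_1^\top=(1,0,0),\qquad\bar W=f_1f_2^\top+f_2f_1^\top=(0,1,0),\qquad\bar Y=2f_2f_2^\top=\big(0,0,(2,0)\big).
\]
Every $X\succeq0$ near $\bar X$ satisfies $\la\bar Y,X\ra\ge2(f_1^\top Xf_2)^2/f_1^\top Xf_1$. Therefore
\begin{equation}\label{curv}
\dd^2\delta_{\Dn}(\bar X,-\bar Y)(\lambda\bar W)\ge4\lambda^2\quad\mbox{for all }\lambda\in\R.
\end{equation}

\begin{Theorem}\label{thr}
The second subderivative of $\delta_{\Dn}$ is semi-stable at every $X\in\Dn$ for every element of $N_{\Dn}(X)$ if and only if $n\le3$. For $n\ge4$, semi-stability fails at $\bar X$ for $-\bar Y$.
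\end{Theorem}
\begin{proof}
Let $n\ge4$. For $\theta\in(0,1)$, put $Z_\theta=\big(2,\left[\begin{smallmatrix}\theta^2&\theta\\ \theta&0\end{smallmatrix}\right]\big)\in\mathcal O$ and $Y_\theta=(0,0,Z_\theta)$. Then $q(Z_\theta)=1$, and Lemma~\ref{qlem} gives $-Y_\theta\in N_{\Dn}(\bar X)$. With $t=\theta^3$, the matrix $X_\theta=(1,t,t^2\nabla q(Z_\theta))$ lies in $\Dn$ by \eqref{cone}. As $\theta\searrow0$, we have
\[
Y_\theta\to\bar Y,\qquad(X_\theta-\bar X)/t\to\bar W,\qquad2t^{-2}\la Y_\theta,X_\theta\ra=2.
\]
Thus $\bar W$ lies in the critical cone and $\widehat\dd^2\delta_{\Dn}(\bar X,-\bar Y)(\bar W)\le2$. By \eqref{curv}, semi-stability fails.

Now let $n\le3$ and $-Y\in N_{\Dn}(X)$, and let $W$ lie in the critical cone. We use the formula
\begin{equation}\label{chain}
\dd^2\delta_{\Dn}(X,-Y)(W)=\max\big\{2\la S,WX^\dagger W\ra\mid S\succeq0,\ Y-S\ge0\big\}.
\end{equation}
This is the chain rule \cite[Theorem~5.4]{ms} for the strictly feasible system $X\succeq0$, $X\ge0$, combined with the second subderivatives of the two cones from \cite[Examples~3.2 and~3.7]{ms}. If $X=0$, the value in \eqref{chain} is zero and there is nothing to prove. So assume that $d:=\dim\ker X\le2$. Since $WX^\dagger W\succeq0$, moving the diagonal of $Y-S$ into $S$ shows that the maximum is attained at some $S$ in
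\[
\Lambda(Y):=\{S\succeq0\mid Y-S\ge0,\ \operatorname{diag}S=\operatorname{diag}Y\}.
\]
The same operation shows that $\Lambda(Y')\ne\emptyset$ whenever $-Y'\in N_{\Dn}(X)$.

Let $Y^k\to Y$ with $-Y^k\in N_{\Dn}(X)$. We claim that there are $S^k\in\Lambda(Y^k)$ with $S^k\to S$. Choose an $n\times d$ basis matrix $U$ of $\ker X$ in which $d$ rows form the identity matrix. Each element of $\Lambda(Y^k)$ has the form $UTU^\top$, and the diagonal of $T$ consists of prescribed diagonal entries of $Y^k$. This proves the claim for $d\le1$. For $d=2$, the only unknown is $T_{12}$. It is subject to $|T_{12}|\le\sqrt{T_{11}T_{22}}$ and to finitely many inequalities $c_iT_{12}\le l_i(Y^k)$, with fixed numbers $c_i$ and linear functions $l_i$. So it ranges over a nonempty compact interval whose endpoints are continuous functions of $Y^k$, and the claim follows.

Finally, let $t_k\searrow0$ and $W^k\to W$ with $X^k:=X+t_kW^k\in\Dn$. Put $A_k=I-t_kX^\dagger W^k$. Since $S^kX=0$, we get
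\[
0\le\la S^k,A_k^\top X^kA_k\ra=\la S^k,X^k\ra-t_k^2\la S^k,W^kX^\dagger W^k\ra+O(t_k^3).
\]
Together with $\la Y^k,X^k\ra\ge\la S^k,X^k\ra$, this gives $\liminf_k2t_k^{-2}\la Y^k,X^k\ra\ge2\la S,WX^\dagger W\ra$. By \eqref{chain}, semi-stability holds.
\end{proof}

The discontinuity of $q$ at $(2,0)$ is that of the classical quadratic-over-linear function in \cite[Section~10]{r70}. The theorem shows that this function appears as the curvature of $\Dn$, regarded as a function of the normal vector.

\section{Model Problems with Calm Multiplier Mappings}\label{model}
By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and is $\mathcal C^1$ on $(0,\infty)$. The choice $\omega=0$ is allowed. Put $\chi(a)=a+a\omega(a)$ for $a\ge0$ and $\chi(a)=a$ for $a<0$. Since $0\le a\omega'(a)\le\omega(a)$, the function $\chi$ is a $\mathcal C^1$ diffeomorphism of $\R$ with $\chi'(0)=1$.

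Let $n\ge4$ and $h=(2,I)\in\R\times\Sym^2$, so that $\|h\|^2=6$. We consider \eqref{comp} with
\begin{equation}\label{mod}
\Theta=\R^2,\quad g=\delta_{\Dn},\quad\ph(x)=4x_2-2\int_0^{x_1}\chi^{-1}(t)\,dt,\quad\Phi(x)=(1,\,x_1+3x_2,\,x_2h).
\end{equation}
Thus $\Phi(x)=\bar X+x_1\bar W+x_2H$ with $H=(0,3,h)$. The function $\ph$ is $\mathcal C^2$ and satisfies $\ph(x)\ge4x_2-x_1^2$. For $\omega=0$ and $n=4$, we obtain \eqref{qp}.

\begin{Proposition}\label{hyp}
For problem \eqref{mod}, $\oy=-\bar Y$ is a multiplier at $\ox=0$ that satisfies the SOSC and the calmness condition \eqref{calm}. If $n=4$, the problem is also strictly feasible.
\end{Proposition}
\begin{proof}
We have $\nabla_xL(0,-Y)=(-\la Y,\bar W\ra,\,4-\la Y,H\ra)$, which vanishes at $Y=\bar Y$. So $\oy\in M$. A critical direction $w$ satisfies $0=\la\bar Y,\nabla\Phi(0)w\ra=4w_2$. By \eqref{curv}, the left-hand side of \eqref{sosc} is then at least $-2w_1^2+4w_1^2$, which proves the SOSC. If $n=4$, the matrix $\Phi(0,t)$ is positive definite and has positive entries for small $t>0$.

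To prove \eqref{calm}, let $\|Y-\bar Y\|\le1$ and $-Y\in N_{\Dn}(X)$, and put $\tau=\|\nabla_xL(0,-Y)\|+\|X-\bar X\|$. We must show that $\dist(-Y,M)=O(\tau)$, and we may assume that $\tau$ is small. Write $Y=S+N$ as in \eqref{normal}. The matrix $S$ is bounded because $\operatorname{tr}S\le\operatorname{tr}Y$. Hence $Sf_1=S(\bar X-X)f_1=O(\tau)$, and so
\[
S':=(I-\bar X)S(I-\bar X)=S+O(\tau).
\]
The leading $2\times2$ block of $X$ has positive entries, so that block of $N$ vanishes. Moreover, $\la N,\bar W\ra=\la Y,\bar W\ra-2f_2^\top Sf_1=O(\tau)$. All nonzero entries of $\bar W$ equal $1/2$. Erasing the corresponding entries of $N$ therefore gives a matrix $N'\ge0$ with $N'=N+O(\tau)$.

The sum $Y'=S'+N'$ is orthogonal to $\bar X$ and $\bar W$. It satisfies $Y'=Y+O(\tau)$, and hence $\la Y',H\ra=4+O(\tau)$. Thus $-4Y'/\la Y',H\ra$ belongs to $M$ and is within $O(\tau)$ of $-Y$.
\end{proof}

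\section{Sublinear Convergence of ALM}\label{slow}
Fix a modulus $\omega$ and $n\ge4$. Take $\gamma$, $\bar\rho$ and $\ve$ from Theorem~\ref{upper}, applied to \eqref{mod} at $(0,-\bar Y)$. Fix a constant penalty $\rho\ge\max\{\bar\rho,100\}$, and define $\nu$ and $q_*$ by
\[
\nu=\frac\rho4\ge25,\qquad\frac1{q_*}=1-\frac1{\nu-1}.
\]
We shall see that two consecutive iterations multiply the primal error by a factor close to one when the curvature $q$ of the current multiplier is close to $q_*$. The iterations also increase $q$, at a speed quadratic in the error. The main task is to prove that $q$ approaches $q_*$ without crossing it.

For small $\theta>0$, put
\[
Y^\circ=(0,0,Z^\circ),\qquad Z^\circ=\left(m,\begin{bmatrix}\theta^2&\theta\sqrt{m-q_*}\\ \theta\sqrt{m-q_*}&0\end{bmatrix}\right),\qquad m=2-\frac{\theta^2}2.
\]
Then $Z^\circ\in\mathcal O$, $q(Z^\circ)=q_*$ and $\la Z^\circ,h\ra=4$. Moreover, $Y^\circ\to\bar Y$ as $\theta\searrow0$. We write the dual iterates as $y=-Y$ and work in the affine set
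\[
\mathcal A=\{Y\in V\mid\la Y,H\ra=4\}=\{(\sigma,-a,Z)\mid\la Z,h\ra=4+6a\}.
\]
For $Y=(\sigma,-a,Z)\in\mathcal A$, put $\hZ=Z-ah$ and $\hY=(0,0,\hZ)$. Note that $\la\hZ,h\ra=4$.

Consider one iteration from $Y\in\mathcal A$ with $\|Y-\bar Y\|\le\ve$. Let $x=(x_1,x_2)$ be any solution of the subproblem, and let
\[
X=P_{\Dn}\big(\Phi(x)-Y/\rho\big)=(s,z,v),\quad v=(p,R),\qquad e=\Phi(x)-X,\qquad Y^+=Y-\rho e.
\]
Then $-Y^+\in N_{\Dn}(X)$. By Theorem~\ref{upper}(a), the point $x$ is stationary, which means that $\nabla\ph(x)=(\la Y^+,\bar W\ra,\la Y^+,H\ra)$. Hence
\begin{equation}\label{stat}
Y^+=(\sigma^+,-a^+,Z^+)\in\mathcal A\quad\mbox{and}\quad x_1=\chi(a^+).
\end{equation}
The same theorem gives $\|X-\bar X\|=O(\|Y-\bar Y\|)$. The definition of $q_*$ allows us to choose $\eta\in(0,1/5)$ with
\begin{equation}\label{eta}
\frac{1+\eta}{q_*}+\frac1{\nu-1/2}<1.
\end{equation}
From now on, we fix any $\theta>0$ so small that $\|Y^\circ-\bar Y\|<\ve$ and that $\|X-\bar X\|\le\eta$ for all $Y\in\mathcal A$ near $Y^\circ$. Constants may depend on $\rho$ and $\theta$.

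\begin{Lemma}\label{small}
For $Y\in\mathcal A$ near $Y^\circ$, we have $\|Y^+-Y\|\le\rho\|Y-\hY\|$. In particular, $Y^+\to Y^\circ$ as $Y\to Y^\circ$ in $\mathcal A$.
\end{Lemma}
\begin{proof}
The minimality of $x$ gives $\ph(x)-\la Y,e\ra+\frac\rho2\|e\|^2\le\AL(0,-Y,\rho)\le0$. We also have $\la\hY,e\ra=4x_2-\la\hZ,v\ra$. With $\widehat q=q(\hZ)$, Lemma~\ref{qlem} therefore yields
\[
-x_1^2+\widehat q\,p+\tfrac\rho2\|e\|^2\le\|Y-\hY\|\,\|e\|.
\]
So it suffices to prove that
\begin{equation}\label{x1}
x_1^2\le\widehat q\,p+\big(\tfrac\rho2-1\big)\|e\|^2.
\end{equation}
Recall that $e=(1-s,\,x_1+3x_2-z,\,x_2h-v)$.

Suppose first that $x_1\ge0$. The number
\[
\pi:=\big\la e,(0,\tfrac12,-\tfrac12h)\big\ra=x_1-z+\tfrac12\la v,h\ra
\]
satisfies $\pi^2\le2\|e\|^2$. Also $x_1\le z+\pi$, because $\la v,h\ra\ge0$. By the Cauchy--Schwarz inequality,
\[
x_1^2\le\Big(\frac s{\widehat q}+\frac1{\nu-1/2}\Big)\Big(\frac{\widehat q\,z^2}s+\big(\nu-\tfrac12\big)\pi^2\Big).
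\]
For $Y$ near $Y^\circ$, the first factor is less than one by \eqref{eta}. Since $z^2/s\le p$, we obtain \eqref{x1}.

Suppose next that $x_1<0$. From $z\ge0$ we get $|x_1|\le3x_2+\|e\|$, and we also have $2x_2\le p+\|e\|$. Hence $x_1^2\le\frac92p^2+\frac{25}2\|e\|^2$. This implies \eqref{x1}, since $p\le1/5$ and $\widehat q>1$.
\end{proof}

We can now compute one iteration. Let $\Pi$ be the orthogonal projection of $\R\times\Sym^2$ onto $h^\perp$, and define
\[
\beta(Z)=\frac1{q(Z)}-\frac1{q_*},\qquad D=-\nabla\beta(Z^\circ),\qquad\Gamma=\tfrac32\la D,h\ra,\qquad\Omega(a)=\Gamma a+\omega(a).
\]
The vector $D$ is a positive multiple of $(1,bb^\top)$. Since $bb^\top$ has rank one and $2+\|b\|^2\ge(1+\|b\|^4)^{1/2}$, we have
\begin{equation}\label{gam}
\Pi D\ne0\quad\mbox{and}\quad\Gamma\ge\tfrac32\|D\|.
\end{equation}
Below, $o(1)$ refers to $Y\to Y^\circ$ in $\mathcal A$, uniformly over the solutions of the subproblem.

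\begin{Lemma}\label{step}
The following assertions hold for $Y=(\sigma,-a,Z)\in\mathcal A$ near $Y^\circ$.
\begin{enumerate}
\item If $a>0$, then $a^+=-a/(\nu-1)$, $\sigma^+=0$ and $\hZ^+=\hZ$.
\item If $a<0$ and $\sigma=0$, then $a^+>0$, $0\le\sigma^+\le(a^+)^2$, and
\[
-\frac a{a^+}=\frac1{\nu-1}+\nu\Big[(1+o(1))\,\Omega(a^+)-\beta(\hZ^+)\Big],\qquad\hZ^+-\hZ=\big(\rho\,\Pi D+o(1)\big)(a^+)^2.
\]
\end{enumerate}
In both cases, $\|x\|\asymp|a^+|$.
\end{Lemma}
\begin{proof}
The dual update reads
\[
\sigma^+=\sigma+\rho(s-1),\qquad a^+=a+\rho(x_1+3x_2-z),\qquad Z^+=Z+\rho(v-x_2h).
\]
By \eqref{stat}, we have $\la Z^+-Z,h\ra=6(a^+-a)$. Solving for $x_2$ and substituting gives
\begin{equation}\label{upd}
x_2=\frac{\la v,h\ra}6-\frac{a^+-a}\rho,\qquad a^+-a=\nu\Big(\chi(a^+)-z+\frac{\la v,h\ra}2\Big),\qquad\hZ^+=\hZ+\rho\,\Pi v.
\end{equation}
Lemma~\ref{small} shows that $Y^+=Y^\circ+o(1)$, and hence $s=1+o(1)$. The matrix $X$ minimizes $\la Y^+,\cdot\ra$ over $\Dn$, with minimal value zero. Thus $\sigma^+=\la Y^+,\bar X\ra\ge0$, and Lemma~\ref{qlem} gives
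\begin{equation}\label{compl}
\sigma^+s+c_0\|v\|\le\sigma^+s+\la Z^+,v\ra=2a^+z.
\end{equation}

\emph{Case I: $z=0$.} Then \eqref{compl} gives $\sigma^+=0$ and $v=0$. For small $t>0$, pairing $Y^+$ with $(1,t,t^2\nabla q(Z^+))\in\Dn$ gives $-2a^+t+t^2q(Z^+)\ge0$. So $a^+\le0$ and $\chi(a^+)=a^+$. Now \eqref{upd} yields $a^+=-a/(\nu-1)$ and $\hZ^+=\hZ$. In particular, this case forces $a\ge0$.

\emph{Case II: $z>0$.} Then $v\ne0$ by \eqref{cone}. Thus \eqref{compl} gives $a^+>0$ and $|R_{12}|\le2a^+z/c_0<z$. Also $R_{11}\le\eta<s$. The last two constraints in \eqref{cone} are therefore inactive, and by convexity $X$ remains a minimizer when they are dropped. Put $q^+=q(Z^+)$. By Lemma~\ref{qlem}, we have $v=(z^2/s)\nabla q(Z^+)$, and the pair $(s,z)$ minimizes $\sigma^+s-2a^+z+q^+z^2/s$ over $s>0$ and $z\in\R$. Consequently,
\[
z=\frac{sa^+}{q^+},\qquad\sigma^+=\frac{(a^+)^2}{q^+},\qquad v=-s(a^+)^2\nabla\beta(Z^+)=(D+o(1))(a^+)^2.
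\]
The second equation in \eqref{upd} becomes
\begin{equation}\label{ratio}
-\frac a{a^+}=\nu\Big(1+\omega(a^+)-\frac s{q^+}+\tfrac12\big(\la D,h\ra+o(1)\big)a^+\Big)-1.
\end{equation}
Its right-hand side is $1/(\nu-1)+o(1)$. So this case forces $a<0$.

It follows that $a>0$ leads to Case I, which proves (a), and that $a<0$ leads to Case II. In the latter case, $\sigma=0$ implies $s=1+\sigma^+/\rho=1+O((a^+)^2)$. Since $Z^+=\hZ^++a^+h$, we also have
\[
\frac1{q^+}=1-\frac1{\nu-1}+\beta(\hZ^+)-\big(\la D,h\ra+o(1)\big)a^+.
\]
Inserting these expansions into \eqref{ratio} gives the first formula in (b). The second one follows from \eqref{upd}. Finally, in both cases $|a|\asymp|a^+|$ and $|x_1|=|\chi(a^+)|\asymp|a^+|$, while $x_2=O(|a^+|)$ by \eqref{upd}.
\end{proof}

We are ready for the main result.

\begin{Theorem}\label{main}
Consider \eqref{mod} with $n\ge4$ and any modulus $\omega$, and let $\gamma$ and $\bar\rho$ be as in Theorem~{\rm\ref{upper}}. For each $\rho\ge\max\{\bar\rho,100\}$, every neighborhood of $\oy$ contains a point $y^0$ with the following property. Every sequence \eqref{alm} that starts at $y^0$ and has $\rho_k\equiv\rho$ converges to a KKT pair $(0,\widehat y)$, and
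\begin{equation}\label{rate}
\|y^k-\widehat y\|\;\asymp\;\sum_{i\ge k}\|x^i\|^2\;\asymp\;\|x^k\|+\omega(\|x^k\|)\;>\;0\quad\mbox{for }k\ge1.
\end{equation}
The constants in \eqref{rate} do not depend on $k$.
\end{Theorem}
\begin{proof}
Since $\theta$ can be taken arbitrarily small, it suffices to find suitable points $Y^0=-y^0$ arbitrarily close to $Y^\circ$. Write the even iterates as
\[
Y^{2j}=(\sigma_j,-\alpha_j,\hZ_j+\alpha_jh),\qquad\beta_j:=\beta(\hZ_j).
\]
Apply Lemma~\ref{step}(a) and then Lemma~\ref{step}(b), and recall that $\nabla\beta(Z^\circ)=-D$ and $\Pi D\ne0$. We obtain a neighborhood $\mathcal U$ of $Y^\circ$ in $\mathcal A$ and a constant $C_1$ with the following property. If $Y^{2j}\in\mathcal U$ and $\alpha_j>0$, then $\alpha_{j+1}>0$ and
\begin{gather}
\frac{\alpha_j}{\alpha_{j+1}}=1+\nu(\nu-1)\big[(1+\zeta_j)\Omega(\alpha_{j+1})-\beta_{j+1}\big]\quad\mbox{with }|\zeta_j|\le\tfrac16,\label{r1}\\
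\tfrac12\rho\|\Pi D\|^2\alpha_{j+1}^2\le\beta_j-\beta_{j+1}\le2\rho\|D\|^2\alpha_{j+1}^2,\label{r2}\\
\|\hZ_{j+1}-\hZ_j\|\le C_1(\beta_j-\beta_{j+1}),\qquad0\le\sigma_{j+1}\le\alpha_{j+1}^2.\label{r3}
\end{gather}
For small $\tau>0$, put $\hZ_0=Z^\circ-\tau\Pi D$, so that $\beta_0>0$. Let $\sigma_0=0$, and define $\alpha_0>0$ by $\Omega(\alpha_0)=\beta_0$. Then $Y^0\in\mathcal A$, and $Y^0\to Y^\circ$ as $\tau\searrow0$.

\smallskip\noindent{\bf Claim.} If $\tau$ is small enough, then for all $j$ we have $Y^{2j}\in\mathcal U$, $\alpha_j>0$, and
\begin{equation}\label{trap}
\tfrac12\Omega(\alpha_j)\le\beta_j\le2\Omega(\alpha_j).
\end{equation}

This holds for $j=0$. Suppose that it holds up to the index $j$. If $\beta_{j+1}>2\Omega(\alpha_{j+1})$, then \eqref{r1} gives $\alpha_j<\alpha_{j+1}$. This leads to the contradiction $\beta_{j+1}<\beta_j\le2\Omega(\alpha_j)<2\Omega(\alpha_{j+1})$.

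If $\beta_{j+1}<\frac12\Omega(\alpha_{j+1})$, then the bracket in \eqref{r1} is at least $\frac13\Omega(\alpha_{j+1})\ge\frac13\Gamma\alpha_{j+1}$. Since $\nu-1\ge24$, we get $\alpha_j-\alpha_{j+1}\ge8\nu\Gamma\alpha_{j+1}^2$. The monotonicity of $\omega$, together with \eqref{gam}, \eqref{r2} and $\rho=4\nu$, now yields
\[
\Omega(\alpha_j)-\Omega(\alpha_{j+1})\ge8\nu\Gamma^2\alpha_{j+1}^2\ge18\nu\|D\|^2\alpha_{j+1}^2\ge2(\beta_j-\beta_{j+1}).
\]
Thus $\beta_{j+1}-\frac12\Omega(\alpha_{j+1})\ge\beta_j-\frac12\Omega(\alpha_j)\ge0$, again a contradiction. So \eqref{trap} holds for $j+1$.

In particular, $0<\beta_{j+1}<\beta_0$. From \eqref{r3} and \eqref{trap} we obtain
\[
\|\hZ_{j+1}-\hZ_0\|\le C_1\beta_0,\qquad\alpha_{j+1}\le2\beta_0/\Gamma,\qquad0\le\sigma_{j+1}\le(2\beta_0/\Gamma)^2.
\]
These bounds do not depend on $j$ and tend to zero with $\tau$. Hence $Y^{2j+2}\in\mathcal U$, and the claim is proved.

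\smallskip
By \eqref{r2} and \eqref{trap}, the series $\sum\alpha_j^2$ converges and $\beta_j\to0$. Then $\alpha_j/\alpha_{j+1}\to1$ by \eqref{r1}. By \eqref{r3}, $\hZ_j$ converges to some $\hZ_\infty$ with $\beta(\hZ_\infty)=0$ and $\|\hZ_j-\hZ_\infty\|\le C_1\beta_j$. Since $\beta$ is Lipschitz continuous near $Z^\circ$, we conclude that
\begin{equation}\label{eqv}
\|\hZ_j-\hZ_\infty\|\asymp\beta_j\asymp\sum_{i\ge j}\alpha_i^2\asymp\Omega(\alpha_j).
\end{equation}
Put $\widehat y=-(0,0,\hZ_\infty)$. Let $k\ge1$ and $j=\lfloor k/2\rfloor$. By Lemma~\ref{step}, we have $\|x^k\|\asymp\alpha_j$. The same lemma shows that the coordinates $\sigma$ and $a$ of $Y^k$ are $O(\alpha_j)$ and that its coordinate $\hZ$ equals $\hZ_j$. Hence $\|y^k-\widehat y\|\asymp\beta_j$, and $\widehat y\in M$ by Theorem~\ref{upper}(b). Finally, concavity gives $\Omega(\lambda t)\le\lambda\Omega(t)$ for $\lambda\ge1$, so that $\Omega(\alpha_j)\asymp\|x^k\|+\omega(\|x^k\|)$. Now \eqref{rate} follows from \eqref{eqv}.
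\end{proof}

\begin{Corollary}\label{rates}
The sequences in Theorem~{\rm\ref{main}} have the following rates.
\begin{enumerate}
\item If $\omega=0$, and in particular for problem \eqref{qp}, then $\|x^k\|\asymp\|y^k-\widehat y\|\asymp1/k$.
\item If $\omega(t)=t^\lambda$ with $\lambda\in(0,1)$, then $\|x^k\|\asymp k^{-1/(2-\lambda)}$ and $\|y^k-\widehat y\|\asymp k^{-\lambda/(2-\lambda)}$.
\item For every positive sequence $\epsilon_k\to0$, there is a modulus $\omega$ for which neither $\|y^k-\widehat y\|$ nor $\sum_{i\ge k}\|x^i\|^2$ is $O(\epsilon_k)$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Put $T_k=\sum_{i\ge k}\|x^i\|^2$, and let $\lambda=1$ in case (a). In cases (a) and (b), \eqref{rate} gives $T_k-T_{k+1}=\|x^k\|^2\asymp T_k^{2/\lambda}$. Hence $T_{k+1}/T_k\to1$ and $T_{k+1}^{1-2/\lambda}-T_k^{1-2/\lambda}\asymp1$. Summing gives $T_k\asymp k^{-\lambda/(2-\lambda)}$, and both assertions follow.

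For (c), choose increasing integers $k_i$ such that $\epsilon_k\le4^{-i}$ for $k\ge k_i$. The function
\[
\omega(t)=\sqrt t+\sum_{i\ge1}2^{-i}\big(1-\exp(-k_{i+1}t)\big)
\]
is a modulus. For $k_i\le k<k_{i+1}$ we have $\omega(1/k)\ge2^{-i-1}$, so $\omega(1/k)/\epsilon_k\to\infty$. Since $\omega(t)\ge\sqrt t$, \eqref{rate} gives $T_k-T_{k+1}=O(T_k^4)$, and hence $T_k^{-3}=O(k)$. Thus $T_k$ is not $O(1/k)$, and so $\|x^k\|\ge1/k$ for infinitely many $k$. At these indices, \eqref{rate} bounds both $T_k$ and $\|y^k-\widehat y\|$ from below by a fixed multiple of $\omega(1/k)$.
\end{proof}

Part (c) shows that Theorem~\ref{upper}(b) cannot be strengthened to any rate, even under \eqref{calm}. We also obtain a dichotomy. Call the ALM \emph{locally linearly convergent} at $(\ox,\oy)$ if, for each small $\gamma$, all sequences \eqref{alm} with $y^0$ close enough to $\oy$ and $\inf_k\rho_k$ large enough converge Q-linearly.

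\begin{Corollary}\label{dich}
The following properties of a positive integer $n$ are equivalent.
\begin{enumerate}
\item For every problem \eqref{comp} with $g=\delta_{\Dn}$, the ALM is locally linearly convergent at each KKT pair that satisfies the SOSC and \eqref{calm}.
\item The second subderivative of $\delta_{\Dn}$ is semi-stable at every point for every normal vector.
\item $n\le3$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Theorem~\ref{thr} gives (c)$\Rightarrow$(b), and Theorem~\ref{upper}(c) gives (b)$\Rightarrow$(a). Proposition~\ref{hyp} and Corollary~\ref{rates}(a) give (a)$\Rightarrow$(c).
\end{proof}

\begin{Remark}
The algorithm in \cite[Algorithm~5.1]{hs} accepts stationary points of the subproblem, provided that the primal-dual step is at most $\hat c$ times the KKT residual. With zero tolerance, this freedom does not help. Indeed, Lemma~\ref{step} uses only stationarity and the closeness of $(X,Y^+)$ to $(\bar X,Y^\circ)$. For any fixed $\hat c$, the step bound supplies this closeness, because the residual is continuous and vanishes at $(0,-Y^\circ)$. The induction in Theorem~\ref{main} also keeps $x^k$ close to $0$. Hence, for $x^0=0$ and small $\tau$, every infinite sequence generated in this way from our $y^0$ satisfies \eqref{rate}.
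\end{Remark}

We end this section by comparing these results with earlier ones. For affine $\Theta$ and a $\mathcal C^2$-decomposable function $g$ satisfying nondegeneracy, the SOSC and calmness imply linear convergence by \cite[Example~4.4 and Theorem~5.6]{hs}. The function $\delta_{\Dn}$ is $\mathcal C^2$-decomposable, as one sees by pairing the usual reduction of the semidefinite cone with the entries that vanish at the reference point. This decomposition satisfies the basic constraint qualification, because $S+N=0$ with $S\succeq0$ and $N\ge0$ forces $S=N=0$. So nondegeneracy cannot be weakened to the basic constraint qualification in that statement.

The slow convergence also differs from the attraction to critical multipliers described in \cite[Chapter~7]{is}, because the SOSC holds at the limit $\widehat y$ as well. Indeed, its critical directions again have $w_2=0$, and Lemma~\ref{qlem} bounds the left-hand side of \eqref{sosc} from below by $2(q_*-1)w_1^2$. What happens is that the method selects a multiplier for which the given penalty is exactly borderline. A similar oscillation of period two, coupled with a slow change of curvature, is known for gradient descent as the edge of stability \cite{co,dnl}.

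\section{Appendix}\label{app}
This section proves Theorem~\ref{upper}. The first step follows the proof of \cite[Theorem~4.7]{hs}, which builds on \cite{ss}. The rest adapts the Fej\'er monotonicity argument of the convex theory \cite{r76}. Put
\begin{align*}
G_y(x,u)&=\ph(x)+g(u)+\la y,\Phi(x)-u\ra-\ph(\ox)-g(\ou)\\
&=\big[L(x,y)-L(\ox,y)\big]+\big[g(u)-g(\ou)-\la y,u-\ou\ra\big].
\end{align*}
This function is affine in $y$. Fix $C_0>0$ such that
\begin{equation}\label{tay}
|L(x',y)-L(x,y)-\la\nabla_xL(x,y),x'-x\ra|\le C_0\|x'-x\|^2\quad\mbox{for }x,x'\in\B_1(\ox),\ y\in\B_5(\oy).
\end{equation}

\begin{Lemma}\label{grow}
Under the SOSC, there are $\kappa,r>0$, $\bar\gamma\in(0,1]$, and a set $M_0\subset M$ that contains $\oy$ and has the same affine hull as $M$, such that
\begin{equation}\label{qg}
G_y(x,u)\ge\kappa\|x-\ox\|^2-r\|\Phi(x)-u\|^2\quad\mbox{for }y\in M_0,\ x\in\Theta\cap\B_{\bar\gamma}(\ox),\ u\in\mathbf Y.
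\end{equation}
If the second subderivative of $g$ is semi-stable at $\ou$ for $\oy$, one can take $M_0=M\cap\B_{\bar\gamma}(\oy)$.
\end{Lemma}
\begin{proof}
We first prove \eqref{qg} for $y=\oy$ and, under semi-stability, for all $y\in M$ near $\oy$. If this fails, there are $x^j\to\ox$ in $\Theta$, $y^j\to\oy$ in $M$, and points $u^j$ such that
\[
G_{y^j}(x^j,u^j)+j\|\Phi(x^j)-u^j\|^2<t_j^2/j,\qquad t_j:=\|x^j-\ox\|,
\]
where $y^j=\oy$ in the first case. Here $t_j>0$, since $G_{y^j}(\ox,\cdot)\ge0$. We may assume that $(x^j-\ox)/t_j\to w\ne0$. With $v^j=(u^j-\ou)/t_j$, Taylor's formula gives
\begin{multline*}
2t_j^{-2}\la\nabla_xL(\ox,y^j),x^j-\ox\ra+\Delta^2_{t_j}g(\ou,y^j)(v^j)+2jt_j^{-2}\|\Phi(x^j)-u^j\|^2\\
\le-\la\nabla^2_{xx}L(\ox,\oy)w,w\ra+o(1).
\end{multline*}
The three terms on the left are nonnegative, so each is bounded. The third gives $v^j\to\nabla\Phi(\ox)w$, and the first two show that $w$ is critical. In either case, the lower limit of the second term is at least $\dd^2g(\ou,\oy)(\nabla\Phi(\ox)w)$. This contradicts \eqref{sosc}.

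It remains to construct $M_0$ without semi-stability. For $y\in M\cap\B_1(\oy)$ and $x\in\Theta\cap\B_1(\ox)$, \eqref{tay} gives $G_y(x,u)\ge-C_0\|x-\ox\|^2$. Let $\theta=\kappa/(2\kappa+2C_0)$. Since $G_y$ is affine in $y$, \eqref{qg} holds with $\kappa/2$ in place of $\kappa$ on the set $M_0=(1-\theta)\oy+\theta\big(M\cap\B_1(\oy)\big)$. This set has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take the constants of Lemma~\ref{grow}. Since $\Theta$ is polyhedral, we may shrink $\bar\gamma$ so that $N_\Theta(x)\subset N_\Theta(\ox)$ for $x\in\Theta\cap\B_{\bar\gamma}(\ox)$. Put $\theta=\kappa/(2\kappa+2C_0)$, and choose $\ve\le\bar\gamma$ and $\bar\rho>\max\{4r/\theta,\,1/(\kappa\gamma^2),\,1\}$.

Consider one step $(x^+,u^+,y^+)$ from $y\in\B_\ve(\oy)$ with $\rho\ge\bar\rho$. Put $e=\Phi(x^+)-u^+$ and $t=\|x^+-\ox\|$, and let $y^*\in M_0$. Minimality gives $G_y(x^+,u^+)+\frac\rho2\|e\|^2\le G_y(\ox,\ou)=0$. By \eqref{qg} at $y^*$, this implies
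\begin{equation}\label{f1}
\la y-y^*,e\ra\le-\kappa t^2-\big(\tfrac\rho2-r\big)\|e\|^2.
\end{equation}
For $y^*=\oy$ we get $\kappa t^2+\frac\rho4\|e\|^2\le\|e\|$. Hence $\rho\|e\|\le4$ and $\kappa t^2\le1/\rho$, so that $y^+\in\B_5(\oy)$ and $t<\gamma$. The optimality conditions of the subproblem are therefore
\begin{equation}\label{opt}
-\nabla_xL(x^+,y^+)\in N_\Theta(x^+),\qquad y^+\in\partial g(u^+).
\end{equation}
Together with \eqref{tay}, they give $G_{y^+}(x^+,u^+)\le C_0t^2$. Using \eqref{qg} again and $y^+=y+\rho e$, we obtain
\begin{equation}\label{f2}
\la y-y^*,e\ra\le C_0t^2-(\rho-r)\|e\|^2.
\end{equation}
Adding \eqref{f1} and \eqref{f2} with the weights $1-\theta$ and $\theta$ gives $2\la y-y^*,e\ra\le-\kappa t^2-(1+\frac\theta2)\rho\|e\|^2$. Consequently,
\begin{equation}\label{fej}
\|y^+-y^*\|^2+\kappa\rho t^2+\tfrac\theta2\|y^+-y\|^2\le\|y-y^*\|^2\quad\mbox{for all }y^*\in M_0.
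\end{equation}
Taking $y^*=\oy$ proves (a) by induction.

Summing the inequality in (a) shows that $\sum\|x^k-\ox\|^2<\infty$ and that $u^k\to\ou$. By \eqref{opt}, all cluster points of the bounded sequence $\{y^k\}$ lie in $M$. By \eqref{fej}, any two of them are equidistant from each point of $M_0$, and hence from each point of its affine hull. This hull contains both cluster points, so they coincide. This proves (b).

For (c), take $M_0=M\cap\B_{\bar\gamma}(\oy)$, and shrink $\ve$ so that \eqref{calm} holds on $\B_\ve(\oy)$. Since $P_M$ is nonexpansive, we have $P_M(y^k)\in M_0$ for all $k$. With $y^*=P_M(y)$, \eqref{fej} gives $t+\|e\|=O\big(\rho^{-1/2}\dist(y,M)\big)$. From \eqref{calm} and \eqref{opt} we get $\dist(y^+,M)=O(t+\|e\|)$. Finally, applying \eqref{fej} with $y^*=P_M(y^+)$ to all later steps gives $\|y^+-\widehat y\|\le2\dist(y^+,M)$. Since $\dist(y,M)\le\|y-\widehat y\|$, these three estimates prove (c).
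\end{proof}

\end{document}
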